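\documentclass[a4paper,fleqn,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\RP}{\mathbf{RP}}
\newcommand{\sa}{\mathfrak{a}}
\newcommand{\sfr}{\mathfrak{f}}
\newcommand{\st}{\mathfrak{t}}
\newcommand{\sbk}{\mathfrak{b}}
\newcommand{\su}{\mathfrak{u}}
\newcommand{\sw}{\mathfrak{w}}
\newcommand{\sy}{\mathfrak{y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rk}{rk}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Smallest Hausdorff Atlases of Projective Shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $d\ge1$ and $k\ge d+3$, the projective shapes of $k$ landmarks in $\RP^d$ with trivial isotropy group form a manifold which is not Hausdorff. We ask how many open Hausdorff subspaces are needed to cover it, and show that the answer is exactly $\binom{k-2}{d}$. An optimal cover is given explicitly. Its members are compact quotients of products of spheres, and the number of members containing a shape is the beta invariant of its matroid. If the cover has to be closed under relabeling of the landmarks, the minimum rises to $(1+o(1))\binom kd(\log_2k)^d$ for fixed $d$ and $k\to\infty$. Finally, we cover only those free shapes which satisfy Tyler's inequalities in the weak sense, using Hausdorff subspaces that respect the hierarchy of subspace constraints. For fixed $c=\gcd(k,d+1)$, this takes $1$, $2$, $\Theta(\log k)$ or $\Theta(k)$ subspaces according as $c$ is $1$, $2$, $3$ or at least $4$.
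\end{abstract}

\section{Introduction}

An uncalibrated camera determines a configuration of $k$ landmarks in $\RP^d$ only up to a projective transformation. This leads to the projective shape space $\sa_d^k$, the quotient of $(\RP^d)^k$ by the projective linear group. Hotz, Kelma and Kent \cite{HKK} proved that the subspace $\sfr_d^k$ of free shapes, i.e.\ those with trivial isotropy group, is a differentiable manifold, and that it fails to be Hausdorff whenever $d\ge1$ and $k\ge d+3$. We assume these inequalities throughout.

Distances between shapes require a Hausdorff space. The remedy in \cite{HKK}, as in the earlier approaches \cite{MP,KM}, is to select one Hausdorff subspace and to discard all other shapes. Here we keep all free shapes and use several subspaces instead. A cover by open Hausdorff subspaces will be called a \emph{Hausdorff atlas}, and its members \emph{charts}; they need not be Euclidean. Our question is how small a Hausdorff atlas can be.

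Two further properties are asked of a good subspace in \cite{HKK}. It should not depend on the labeling of the landmarks, and it should respect the hierarchy of subspace constraints, i.e., contain with any shape all less degenerate ones. Both have counterparts for atlases, and we obtain the following answers.
\begin{enumerate}[label=(\alph*)]
\item The smallest Hausdorff atlas of $\sfr_d^k$ has exactly $\binom{k-2}{d}$ charts. They can be chosen to be compact and to respect the hierarchy (Theorem~\ref{thm:exact}).
\item For fixed $d$ and $k\to\infty$, the smallest Hausdorff atlas of $\sfr_d^k$ whose charts are permuted by all relabelings has $(1+o(1))\binom kd(\log_2k)^d$ charts (Theorem~\ref{thm:sym}).
\item Consider only the free shapes for which Tyler's inequalities hold with equality allowed, and only charts respecting the hierarchy. For fixed $c=\gcd(k,d+1)$, the smallest atlas has one chart if $c=1$, two if $c=2$, $\Theta(\log k)$ if $c=3$, and $\Theta(k)$ if $c\ge4$ (Theorem~\ref{thm:weak}).
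\end{enumerate}
The lower bounds in (a) and (b) hold for arbitrary open Hausdorff subspaces, while the upper bounds are attained by weighted versions of the space of Tyler regular shapes. The obstruction in (a) is a single sequence with many limits. In (c), the number of limits of a sequence is bounded in terms of $c$, and the obstructions come from Kneser's conjecture and the Frankl--R\"odl theorem.

Section~\ref{sec:prelim} provides notation and a separation criterion. We look at the smallest case in Section~\ref{sec:14} and at earlier work in Section~\ref{sec:previous}. Statements (a), (b) and (c) are proved in Sections~\ref{sec:exact}, \ref{sec:sym} and~\ref{sec:weak}, respectively.

\section{Preliminaries and notation}\label{sec:prelim}

Let $\Omega=\{1,\dots,k\}$. A subset $I\subseteq\Omega$ is \emph{non-trivial} if neither $I$ nor $I^c$ is empty. A configuration $p$ is represented by a $k\times(d+1)$ matrix $P$ with non-zero rows. Its shape $[p]$ consists of the matrices $DPF$ with $D$ and $F$ non-singular and $D$ diagonal. We write $\rk p_I$ for the rank of the rows with labels in $I$, and $e_0,\dots,e_d$ for the standard basis of $\R^{d+1}$.

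Let $V$ be a real vector space of dimension at least two. A finite family of non-zero vectors in $V$ is \emph{splittable} if it lies in $V'\cup V''$ for a decomposition $V=V'\oplus V''$ into non-zero subspaces. This includes all families which do not span $V$. Otherwise the family is \emph{free}. For configurations, this agrees with having trivial isotropy group \cite[Proposition~5.5]{HKK}. Thus $p$ is free if and only if $\rk p_I+\rk p_{I^c}>d+1$ for all non-trivial $I$. In particular, $\sfr_d^k$ is open in $\sa_d^k$.

A set $B\subseteq\Omega$ is a \emph{basis} of $p$ if the corresponding rows form a basis of $\R^{d+1}$. Then $P_{l\cdot}=\sum_{b\in B}x_{lb}P_{b\cdot}$ for $l\notin B$. Let $\Gamma_B(p)$ be the bipartite graph on $\Omega$ in which $l\notin B$ and $b\in B$ are adjacent if $x_{lb}\ne0$, i.e., if exchanging $b$ for $l$ gives another basis. The configuration is free if and only if $\Gamma_B(p)$ is connected, cf.\ \cite[Proposition~5.6]{HKK}.

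Two distinct shapes are \emph{inseparable} if they have no disjoint neighborhoods. Distinct limits of one sequence are inseparable, and an open subspace is Hausdorff if and only if it contains no inseparable pair. A subspace $\su$ \emph{respects the hierarchy} if $[p]\in\su$ and $\rk q_I\ge\rk p_I$ for all $I$ imply $[q]\in\su$. Such a subspace is open.

The next lemma is a variant of \cite[Proposition~6.1]{HKK}, and the sequence in its proof is taken from there.

\begin{lemma}\label{lem:sep}
Let $\su\subseteq\sfr_d^k$ respect the hierarchy. Then $\su$ is Hausdorff if and only if
\begin{equation}\label{eq:sep}
\rk p_I+\rk q_{I^c}>d+1\quad\text{for all }[p],[q]\in\su\text{ and all non-trivial }I.
\end{equation}
\end{lemma}

\begin{proof}
Let $[p],[q]\in\su$ be inseparable. As the quotient map is open, there are $P_n\to P$ and $Q_n\to Q$ with $D_nP_n=Q_nF_n$ for non-singular $D_n$, $F_n$, where $D_n$ is diagonal. After rescaling and passing to a subsequence, $D_n\to D\ne0$. Then $F_n=(Q_n^tQ_n)^{-1}Q_n^tD_nP_n$ converges to some $F$, and $DP=QF$. If $D$ were non-singular, so would be $F$, giving $[p]=[q]$. Hence $I=\{i:D_{ii}\ne0\}$ is non-trivial. Now $\rk F=\rk DP=\rk p_I$, and the rows of $Q$ labeled by $I^c$ are annihilated by $F$. So \eqref{eq:sep} fails.

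Conversely, let $[p],[q]\in\su$ with $\rk p_I=j$ and $\rk q_{I^c}\le d+1-j$ for a non-trivial $I$. Divide the rows according to $I$, $I^c$ and the columns into groups of $j$ and $d+1-j$. Then $[p]$ and $[q]$ have representatives with the zero patterns of
\[
P'=\begin{pmatrix}P_1&0\\Z&P_2\end{pmatrix}\quad\text{and}\quad Q'=\begin{pmatrix}P_1&Y\\0&P_2\end{pmatrix},
\]
respectively. For generic $P_1,P_2,Y,Z$, every minor which is non-zero for the representative of $[p]$ is non-zero for $P'$, and likewise for $[q]$ and $Q'$. So $[P'],[Q']\in\su$. Both are limits of
\[
\left[\begin{pmatrix}P_1&Y/n\\Z&P_2\end{pmatrix}\right]=\left[\begin{pmatrix}P_1&Y\\Z/n&P_2\end{pmatrix}\right].
\]
They are distinct, since a shape satisfying both rank conditions is splittable. Hence $\su$ is not Hausdorff.
\end{proof}

A \emph{weight} is a vector $w\in\R^k$ with positive entries of sum $d+1$. Put $w(I)=\sum_{i\in I}w_i$ and define the \emph{weighted Tyler space}
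\[
\st(w)=\bigl\{[p]\in\sa_d^k: w(I)<\rk p_I\text{ for all non-trivial }I\bigr\}.
\]
It respects the hierarchy. Since $w(I)+w(I^c)=d+1$, it consists of free shapes and is Hausdorff by Lemma~\ref{lem:sep}. Equal weights give the space $\st_d^k$ of Tyler regular shapes.

\section{The case $d=1$, $k=4$}\label{sec:14}

Four landmarks on a line are free if at least three of them are distinct. The cross ratio identifies $\sfr_1^4$ with a circle on which three points are doubled \cite{KM,HKK}. Writing $[p_{i=j}]$ for the shape whose only coincidence is $p_i=p_j$, the inseparable pairs are
\[
[p_{1=4}],\,[p_{2=3}];\qquad [p_{2=4}],\,[p_{1=3}];\qquad [p_{3=4}],\,[p_{1=2}].
\]
So one chart is not enough, but two are. The first consists of the shapes with $p_1,p_2,p_3$ distinct, the second of the free shapes in which $p_4$ differs from all other landmarks. Each is a circle containing one shape from every pair. The second chart is not defined by a frame, and no two frames would do: there is always a pair of labels common to both.

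This atlas treats the fourth landmark differently from the others. The four relabelings of the second chart form an atlas without this defect.

\section{Previous approaches}\label{sec:previous}

Mardia and Patrangenaru \cite{MP} work with the space $\sbk_d^k\cong(\RP^d)^{k-d-2}$ of shapes whose first $d+2$ landmarks form a frame, i.e., are in general position. Kent and Mardia \cite{KM} use $\st_d^k$, building on Tyler's estimator of scatter \cite{Tyl}. Hausdorff subspaces bounded by projective subspace numbers are introduced in \cite{HKK}; see also \cite{Kel}.

A finite Hausdorff atlas of $\sfr_d^k$ is constructed in \cite[Section~5]{HKK}. Its charts are given by \emph{pseudo-frames}, which consist of a basis and at most $d$ further landmarks connecting it in a prescribed way. Any atlas of such charts is large. Indeed, place the landmarks of a $(d+1)$-set $J$ at $e_0,\dots,e_d$ and all others at $e_0+\dots+e_d$. Every pseudo-frame in this free shape involves all of $J$. Hence at least $\binom k{d+1}/\binom{2d+1}{d+1}$ pseudo-frames are needed. For fixed $d$ this is of order $k^{d+1}$, which exceeds both (a) and (b).

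The same objects occur in algebraic geometry. For rational $w$, the inequalities defining $\st(w)$ are the stability conditions of geometric invariant theory \cite{MFK}. They say that $w$ is an interior point of the base polytope of the matroid of $p$, cf.\ \cite{GGMS}. By Kapranov's work \cite{Kap}, the free limits of a one-parameter family of configurations in general position correspond to the maximal cells of a subdivision of a hypersimplex into matroid polytopes. Speyer \cite[Sections~6 and~8]{Spe} showed, using the beta invariant, that such a subdivision has at most $\binom{k-2}{d}$ maximal cells and that this is attained. This is the closest earlier result, and the lower bound in (a) is in substance his. It bounds the size of a set of simultaneous limits. An atlas has to separate all these sets at once, which can take many more charts, as (c) shows.

Non-Hausdorff manifolds in general have been described by gluing Hausdorff ones, see e.g.\ \cite{OC}. We are not aware of earlier work on the least number of pieces for shape spaces.

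\section{A smallest atlas}\label{sec:exact}

Call $B\subseteq\Omega$ \emph{admissible} if $|B|=d+1$, $1\in B$ and $2\notin B$. There are $\binom{k-2}{d}$ admissible sets. For each of them, let $\sy_B$ be the set of shapes $[p]$ such that $B$ is a basis of $p$ and every $i\ge2$ has a neighbor smaller than $i$ in $\Gamma_B(p)$. In contrast to a pseudo-frame, this does not prescribe which edges make the graph connected. The condition is borrowed from Tutte's theory of basis activities, see \cite{Cra2}.

Define a weight $w^B$ by
\[
w^B_l=2^{-l}\quad(l\notin B),\qquad w^B_b=1-2^{-b}\quad(b\in B,\ b\ne1),
\]
the entry $w^B_1\in(\frac12,1)$ being determined by the sum $d+1$.

\begin{proposition}\label{prop:weight}
For admissible $B$ we have $\sy_B=\st(w^B)$.
\end{proposition}

\begin{proof}
Write $w=w^B$. Let $[p]\in\sy_B$, and choose a neighbor $\pi(i)<i$ for each $i\ge2$. The edges $\{i,\pi(i)\}$ form a spanning tree on $\Omega$, and the symmetric difference $B_i$ of $B$ and $\{i,\pi(i)\}$ is a basis. For $i=k,k-1,\dots,2$ put
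\[
\lambda_i=2^{-i}-\sum_{j:\,\pi(j)=i}\lambda_j .
\]
By induction $0<\lambda_i\le2^{-i}$, so $\sum_i\lambda_i<1$. With $\one_B$ denoting an indicator vector,
\[
w=\Bigl(1-\sum_{i\ge2}\lambda_i\Bigr)\one_B+\sum_{i\ge2}\lambda_i\one_{B_i}.
\]
Indeed, the coordinates $i\ge2$ agree by the definition of $\lambda_i$, and both sides have sum $d+1$. So $w(I)$ is a convex combination, with positive coefficients, of the numbers $|B\cap I|$ and $|B_i\cap I|$. None of them exceeds $\rk p_I$. If $I$ is non-trivial, they are not all equal, because some edge of the tree has exactly one end in $I$. Thus $w(I)<\rk p_I$.

Conversely, let $[p]\in\st(w)$. Since $w(B)>d$, the set $B$ is a basis. If $l\notin B$ had no smaller neighbor, then $I=\{l\}\cup\{b\in B:b>l\}$ would have rank $|I|-1<w(I)$. If $b\in B\setminus\{1\}$ had no smaller neighbor, let $J=\{b\}\cup\{l\notin B:l>b\}$. The landmarks in $J^c$ would lie in the span of those in $B\setminus\{b\}$, while $w(J)<1$, so $\rk p_{J^c}\le d<w(J^c)$. Both are impossible.
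\end{proof}

These charts have simple pre-shapes, and with them a complete Riemannian metric. For $i\ge2$, let $m_i\ge1$ be the number of labels $j<i$ such that exactly one of $i,j$ lies in $B$.

\begin{proposition}\label{prop:spheres}
For admissible $B$, the space $\sy_B$ is the quotient of $S^{m_2-1}\times\dots\times S^{m_k-1}$ by a free isometric action of $\{\pm1\}^{k-1}$. In particular, it is compact.
\end{proposition}

\begin{proof}
A shape with basis $B$ is given by the coefficients $x_{lb}$ up to the action $x_{lb}\mapsto s_lx_{lb}/s_b$ of non-zero reals $s_1,\dots,s_k$, where we may fix $s_1=1$. Collect the coefficients with $\max(l,b)=i$ in a vector $x^{(i)}\in\R^{m_i}$. The condition defining $\sy_B$ is that $x^{(i)}\ne0$ for all $i\ge2$. The action multiplies $x^{(i)}$ by $s_i^{\pm1}$ and by a diagonal matrix depending only on $s_2,\dots,s_{i-1}$. So there are unique positive $s_2,\dots,s_k$, found successively and depending smoothly on the coefficients, which turn all $x^{(i)}$ into unit vectors. The signs remain, and they act isometrically. They act freely, since $x^{(i)}$ is sent to $-x^{(i)}$ if $i$ is the first label with $s_i=-1$.
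\end{proof}

For the lower bound we give a direct construction, which realizes Speyer's extremal number by real configurations.

\begin{lemma}\label{lem:limits}
The shapes of the matrices $P_n=(n^{ij})_{1\le i\le k,\,0\le j\le d}$ converge to $\binom{k-2}{d}$ distinct free shapes as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $S=\{s_1<\dots<s_d\}\subseteq\{2,\dots,k-1\}$. Divide column $j$ by $n^{s_1+\dots+s_j}$, so that the exponent in position $(i,j)$ becomes $\sum_{h\le j}(i-s_h)$. Then divide every row by its largest entry. Row $s_j$ tends to $e_{j-1}+e_j$, and a row $i\notin S$ tends to $e_j$ with $j=|\{s\in S:s<i\}|$. In the limit, the rows $1,s_1,\dots,s_d,k$ are $e_0,e_0+e_1,\dots,e_{d-1}+e_d,e_d$. They form a frame, so the limit is free. Its first $i$ rows have rank $1+|\{s\in S:s\le i\}|$, so its shape determines $S$.
\end{proof}

We recall two facts about a matroid on $\Omega$, due to Crapo \cite{Cra1,Cra2}. A label is \emph{active} for a basis $B$ if it is the smallest element of its fundamental circuit or cocircuit; for the matroid of $p$, this means that it has no smaller neighbor in $\Gamma_B(p)$. Firstly, the beta invariant equals the number of bases with exactly one active label inside the basis and none outside. Secondly, it is positive if and only if the matroid is connected. We write $\beta(p)$ for the beta invariant of the matroid of $p$.

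\begin{theorem}\label{thm:exact}
For all $d\ge1$ and $k\ge d+3$, the least number of charts in a Hausdorff atlas of $\sfr_d^k$ is $\binom{k-2}{d}$. The compact weighted Tyler spaces $\sy_B$ with $B$ admissible form such an atlas, and every free shape $[p]$ lies in exactly $\beta(p)$ of them.
\end{theorem}

\begin{proof}
No chart contains two of the limits in Lemma~\ref{lem:limits}, which gives the lower bound. The spaces $\sy_B$ are open, Hausdorff and compact by Propositions~\ref{prop:weight} and~\ref{prop:spheres}.

The label $1$ is always active. Hence $\beta(p)$ counts the bases $B\ni1$ for which every $i\ge2$ has a smaller neighbor. For such a basis, $2$ is adjacent to $1$, so $2\notin B$. Thus $\beta(p)$ is the number of admissible $B$ with $[p]\in\sy_B$. The matroid of a free configuration is connected, so this number is positive.
\end{proof}

The proof of Proposition~\ref{prop:weight} uses only the matroid of $p$. So for every matroid of rank $d+1$ on $\Omega$, the beta invariant is the number of points $w^B$ in the interior of its base polytope, taken in the hyperplane of coordinate sum $d+1$.

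\begin{example}
For $B=\{1,3,4,\dots,d+2\}$, the condition says that $2$ is adjacent to all of $B$. So $\sy_B=\sbk_d^k$, and the space of Mardia and Patrangenaru is a member of a smallest atlas. For $d=1$ and $k=4$, the charts $\sy_{\{1,3\}}$ and $\sy_{\{1,4\}}$ are the two circles of Section~\ref{sec:14}.
\end{example}

\section{Atlases closed under relabeling}\label{sec:sym}

The atlas of Theorem~\ref{thm:exact} depends on the order of the landmarks. We call an atlas $\cU$ \emph{symmetric} if $\sigma\su\in\cU$ for all $\su\in\cU$ and all permutations $\sigma$ of $\Omega$. To construct a small symmetric atlas, we look for weights with few rearrangements: all but $d$ of their entries will be equal.

The exceptional landmarks are chosen by means of a quantitative form of freeness. For a finite family $E$ of non-zero vectors in $V$, let $\kappa(E)$ be the least number of members whose removal leaves a splittable family. So $E$ is free if and only if $\kappa(E)\ge1$. For a one-dimensional subspace $\ell$, let $E/\ell$ be the family of images in $V/\ell$ of the members outside $\ell$. Members are always counted with multiplicity. Put $K=4^d$.

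\begin{lemma}\label{lem:project}
Let $E$ be a free family in $V$, where $2\le\dim V\le d+1$. Then some member of $E$ spans a subspace $\ell$ which contains at most $\kappa(E)$ members and, if $\dim V\ge3$, satisfies $\kappa(E/\ell)\ge\kappa(E)/K$.
\end{lemma}

\begin{proof}
Let $r=\dim V$ and $\kappa=\kappa(E)$. Choose a set $X$ of $\kappa$ members such that $E\setminus X$ lies in the union of two complementary non-zero subspaces. By minimality, $X$ consists of exactly the members outside this union. So every member proportional to a member of $X$ belongs to $X$, and each member of $X$ has the first property. This settles the case $r=2$.

Let $r\ge3$. Call a one-dimensional subspace $\ell$ a \emph{hinge} of a family $N$ if $N\subseteq U\cup W$ for proper subspaces $U,W$ with $U+W=V$ and $U\cap W=\ell$. Equivalently, $N/\ell$ is splittable. A hinge of $N$ is a hinge of every subfamily. We make two observations.

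\emph{(1) A free family has fewer than $K$ hinges.} It contains a free subfamily $N_0$ with at most $2r-1$ members, namely a basis and at most $r-1$ members connecting it. For $U,W$ as above, $N_0\cap U$ and $N_0\setminus U$ are non-empty. As $N_0$ is free, their ranks add up to at least $r+1=\dim U+\dim W$. So they span $U$ and $W$. Thus a hinge is determined by an unordered partition of $N_0$ into two non-empty parts, and there are fewer than $2^{2r-2}\le K$ of these.

\emph{(2) If $N$ is free and $N\setminus\{t\}$ is splittable, then $\R t$ is not a hinge of $N$.} This is Tutte's lemma on deletion and contraction \cite{Tut}; we include the argument. Let $N\setminus\{t\}\subseteq V'\cup V''$ with $V=V'\oplus V''$ and $V',V''\ne0$. Since $N$ is free, $t\notin V'\cup V''$ and $N\setminus\{t\}$ spans $V$. Suppose that $U,W$ exhibit $\R t$ as a hinge, and put
\[
U^*=(U\cap V')\oplus(U\cap V''),\qquad W^*=(W\cap V')\oplus(W\cap V'').
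\]
Then $U^*\cap W^*=0$ and $N\setminus\{t\}\subseteq U^*\cup W^*$, whence $V=U^*\oplus W^*$. Since $\dim U+\dim W=r+1$, we have $U^*=U$ or $W^*=W$. So $t\in U^*\cup W^*$ as well, and $N$ is splittable, a contradiction.

Now call a one-dimensional subspace $\ell$ \emph{bad} if $\kappa(E/\ell)<\kappa/K$. It is then a hinge of $E\setminus Z_\ell$ for a set $Z_\ell$ of fewer than $\kappa/K$ members. Removing at most $K$ of the sets $Z_\ell$ from $E$ leaves a free family. By (1), there are therefore fewer than $K$ bad subspaces. Removing all the $Z_\ell$ leaves a free family $N$ of which every bad subspace is a hinge. As $N\setminus X$ is splittable, removing the members of $X$ from $N$ one at a time yields a free $N'\subseteq N$ and $t\in X\cap N'$ with $N'\setminus\{t\}$ splittable. By (2), $\R t$ is not a hinge of $N'$, so it is not bad.
\end{proof}

Let $p$ be free. We apply Lemma~\ref{lem:project} to the rows of $P$, then to the resulting quotient family, and so on. This gives labels $t_1,\dots,t_d$, which we complete to a basis by a label $t_{d+1}$. Let $V_i$ be the span of the rows $t_1,\dots,t_i$, and $V_0=0$. Let $C_i$ be the set of labels of the rows in $V_i\setminus V_{i-1}$, and $\nu_i=|C_i|$. For $i\le d$, let $E_i$ be the family of images in $\R^{d+1}/V_{i-1}$ of the rows outside $V_{i-1}$, and $\kappa_i=\kappa(E_i)$. Then
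\begin{equation}\label{eq:flag}
1\le\nu_i\le\kappa_i\le k\quad(i\le d),\qquad \kappa_i\le K\kappa_{i+1}\quad(i<d).
\end{equation}
Rough knowledge of these numbers is enough to find a chart containing $[p]$.

\begin{lemma}\label{lem:flagweight}
Let $a_1,\dots,a_d$ be real numbers such that $\theta_i=a_i-\nu_i$ satisfies
\begin{equation}\label{eq:theta}
\theta_i>0\quad\text{and}\quad\theta_1+\dots+\theta_i<\kappa_i\qquad(1\le i\le d).
\end{equation}
Put $a_{d+1}=k-a_1-\dots-a_d$ and $a_*=\max(a_1,\dots,a_{d+1})$. Define
\[
w_{t_i}=\frac{1+a_*-a_i}{a_*}\quad(1\le i\le d+1),\qquad w_l=\frac1{a_*}\quad\text{for all other }l.
\]
Then $w$ is a weight with at least $k-d$ equal entries, and $[p]\in\st(w)$.
\end{lemma}

\begin{proof}
All entries are at least $1/a_*>0$, and their sum is $d+1$. At most $d$ entries differ from $1/a_*$, since $a_i=a_*$ for some $i$. With $\theta_{d+1}=a_{d+1}-\nu_{d+1}$, we have $\theta_1+\dots+\theta_{d+1}=0$ and $w(C_i)=1-\theta_i/a_*$ for all $i$.

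Let $I$ be non-trivial. We may assume $\rk p_I\le d$. Let $W$ be the span of the rows in $I$, and $J=\{i:W\cap V_i\ne W\cap V_{i-1}\}$. Then $|J|=\rk p_I$ and $I\subseteq\bigcup_{i\in J}C_i$. If $d+1\notin J$, then $w(I)\le\sum_{i\in J}w(C_i)<|J|$.

Otherwise, let $h\le d$ be the largest index not in $J$. The image of $W$ in $\R^{d+1}/V_{h-1}$ is a hyperplane complementary to $V_h/V_{h-1}$. So $E_h$ becomes splittable when the labels in $(C_{h+1}\cup\dots\cup C_{d+1})\setminus I$ are removed, and there are at least $\kappa_h$ of them. Hence
\[
w(I)\le\sum_{i\in J}w(C_i)-\frac{\kappa_h}{a_*}=|J|+\frac1{a_*}\Bigl(\sum_{i\notin J}\theta_i-\kappa_h\Bigr)<|J|
\]
by \eqref{eq:theta}, as all indices outside $J$ are at most $h$.
\end{proof}

\begin{proposition}\label{prop:symupper}
For fixed $d$ and $k\to\infty$, the manifold $\sfr_d^k$ has a symmetric atlas of at most $(1+o(1))\binom kd(\log_2k)^d$ weighted Tyler spaces.
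\end{proposition}

\begin{proof}
Fix $0<\varepsilon\le\frac13$. To each free $p$ we assign a vector $a=(a_1,\dots,a_d)$ satisfying \eqref{eq:theta}, and we count the vectors that occur.

Suppose first that $\kappa_i\le\varepsilon\kappa_{i+1}$ for all $i<d$. Let $a_i$ be the largest integer power of $2-\varepsilon$ not exceeding $b_i=\nu_i+(1-\varepsilon)\kappa_i$. By \eqref{eq:flag}, $b_i\ge(2-\varepsilon)\nu_i$, so $0<\theta_i\le(1-\varepsilon)\kappa_i$. Thus $\theta_1<\kappa_1$, and inductively
\[
\theta_1+\dots+\theta_i<\kappa_{i-1}+(1-\varepsilon)\kappa_i\le\kappa_i .
\]
Moreover $b_i\le2\kappa_i\le2\varepsilon\kappa_{i+1}\le b_{i+1}$, whence $1<a_1\le\dots\le a_d\le2k$. So at most $(1+o(1))(\log_{2-\varepsilon}k)^d/d!$ vectors occur in this case.

Now suppose that $\kappa_j>\varepsilon\kappa_{j+1}$ for some $j<d$. Put $\eta=1/(2dK^d)$, and let $a_i$ be the largest integer power of $1+\eta$ not exceeding $\nu_i+\eta\kappa_i$. As before, $0<\theta_i\le\eta\kappa_i$, and \eqref{eq:flag} gives $\theta_1+\dots+\theta_i\le\eta dK^d\kappa_i<\kappa_i$. Further, $\eta\kappa_i/2\le a_i\le2\kappa_i$ and $1/K\le\kappa_{j+1}/\kappa_j<1/\varepsilon$. So $a_{j+1}/a_j$ takes a number of values bounded in terms of $d$ and $\varepsilon$. As all $a_i$ lie between $1$ and $2k$, only $O((\log k)^{d-1})$ vectors occur in this case.

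The vector $a$ determines the weight of Lemma~\ref{lem:flagweight} up to rearrangement, and there are at most $k^d$ rearrangements. The corresponding spaces $\st(w)$ form a symmetric atlas with at most $(1+o(1))k^d(\log_{2-\varepsilon}k)^d/d!$ charts. Since $\varepsilon$ can be taken arbitrarily small, the claim follows.
\end{proof}

For the lower bound we use the free configurations on concurrent lines from \cite[Figure~1]{HKK}, with multiplicities. Put
\[
L=\Bigl\lfloor\log_2\frac{k}{d+2}\Bigr\rfloor .
\]
A \emph{star} is given by $d$ disjoint sets $A_1,\dots,A_d\subseteq\Omega$, its \emph{arms}, with sizes in $\{2,4,\dots,2^L\}$, each divided into two \emph{halves} of equal size. One half of $A_j$ is placed at $e_j$ and the other at $e_j+e_0$. The remaining landmarks, of which there are at least $2^{L+1}$, are placed at the \emph{center} $e_0$. A star is free, since its graph for the basis $e_0,\dots,e_d$ is connected. Its shape does not depend on the order of the arms or of the halves.

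\begin{lemma}\label{lem:stars}
Let two stars have arms $A_j$ and $\tilde A_j$ such that the sets $A_j\cup\tilde A_j$, $1\le j\le d$, are pairwise disjoint. Suppose that for each $j$ the arms $A_j$ and $\tilde A_j$ have the same halves, or are disjoint, or one lies in a half of the other. Then the two shapes are limits of a common sequence.
\end{lemma}

\begin{proof}
Place each $i\in A_j\cup\tilde A_j$ at $e_j+z_ie_0$, and all other landmarks at $e_0$. A substitution $z\mapsto\alpha z+\alpha'$ with $\alpha\ne0$ on one of the sets $A_j\cup\tilde A_j$ does not change the shape, as it is induced by $e_j\mapsto(e_j+\alpha'e_0)/\alpha$. A landmark tends to the center if $|z_i|\to\infty$. So each $j$ can be treated separately.

If the halves agree, give them the values $0$ and $1$. If the arms are disjoint, use $0,1$ for the halves of $A_j$ and $n,n+1$ for those of $\tilde A_j$. As $n\to\infty$ we obtain the first arm, and after subtracting $n$ the second. If, say, $\tilde A_j$ lies in a half of $A_j$, use $0,n^{-2}$ for the halves of $\tilde A_j$, the value $n^{-1}$ for the rest of that half of $A_j$, and $1$ for its other half. We obtain the first arm, and after multiplying by $n^2$ the second.
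\end{proof}

We use the following consequence of \cite[Theorem~5.2B]{DM}. If $k$ is sufficiently large in terms of $d$, then every subgroup of index less than $\binom k{d+1}$ in the symmetric group on $\Omega$ contains the alternating group on $\Omega\setminus T$ for some $T$ with $|T|\le d$.

\begin{proposition}\label{prop:symlower}
If $k$ is sufficiently large in terms of $d$, every symmetric Hausdorff atlas of $\sfr_d^k$ has at least $\binom kdL^d$ charts.
\end{proposition}

\begin{proof}
Take $k$ so large that the result just quoted applies, $2^L\ge d+2$, and $\binom k{d+1}\ge\binom kdL^d$. We may assume that the atlas $\cU$ has fewer than $\binom k{d+1}$ charts. Let $\su\in\cU$ contain the shape of a star. The stabilizer of $\su$ has index at most $|\cU|$. So there is a set $T$ with $|T|\le d$ such that $\su$ is invariant under the even permutations of $\Omega\setminus T$.

Every star has at least $2^L+2$ landmarks outside $T$ at its center, and a transposition of two of them does not change it. So if a star lies in $\su$, then so do its images under all permutations of $\Omega\setminus T$, even or odd.

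\emph{Each arm of a star in $\su$ meets $T$.} Otherwise, exchange that arm with equally many central landmarks outside $T$. This gives a different shape in $\su$, which is inseparable from the first by Lemma~\ref{lem:stars}.

Hence $|T|=d$, and each arm contains exactly one element of $T$. It follows that $T$ is determined by $\su$. For if $T'\ne T$ had the same property, the two alternating groups would generate the alternating group on $\Omega\setminus(T\cap T')$, and the preceding argument would apply to the smaller set $T\cap T'$.

For a star in $\su$, define its \emph{type} $\tau:T\to\{1,\dots,L\}$ by letting $2^{\tau(t)}$ be the size of the arm containing $t$.

\emph{All stars in $\su$ have the same type.} Choose disjoint ordered sets $G_t\subseteq\Omega$, $t\in T$, of size $2^L$, such that $G_t$ begins with $t$. By permuting $\Omega\setminus T$, any star in $\su$ can be brought into the form where the arm containing $t$ consists of the first $2^{\tau(t)}$ elements of $G_t$, and the half containing $t$ of the first $2^{\tau(t)-1}$. Two stars in this form satisfy the assumptions of Lemma~\ref{lem:stars}. As $\su$ is Hausdorff, they have the same shape. Exactly $2^{\tau(t)-1}$ landmarks are placed at the same point as landmark $t$, so they have the same type.

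Thus every chart containing a star determines a pair $(T,\tau)$, and this assignment commutes with relabeling. Every multiset of $d$ values from $\{1,\dots,L\}$ occurs as the values of some $\tau$, because all stars are covered. Since $\cU$ is symmetric, all $\binom kdL^d$ pairs $(T,\tau)$ occur.
\end{proof}

Propositions~\ref{prop:symupper} and~\ref{prop:symlower} together determine the cost of symmetry.

\begin{theorem}\label{thm:sym}
For fixed $d\ge1$ and $k\to\infty$, the least number of charts in a symmetric Hausdorff atlas of $\sfr_d^k$ is
\[
(1+o(1))\binom kd(\log_2k)^d .
\]
The same holds if the charts are required to be weighted Tyler spaces.
\end{theorem}

\begin{example}
For $d=1$, the construction can be described as follows. A free shape has at least three distinct points. Take a landmark $t$ at a point of least multiplicity $\nu$. Then every point misses at least $2\nu$ landmarks. For real $a$, consider the shapes in which the point $p_t$ carries fewer than $a$ landmarks and every other point of $\RP^1$ misses more than $a$. They form a chart by Lemma~\ref{lem:sep}, and it contains the given shape whenever $\nu<a<2\nu$. So about $\log_2k$ values of $a$ suffice for each of the $k$ labels $t$.
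\end{example}

\section{Weakly Tyler regular shapes}\label{sec:weak}

The Tyler regular shapes fit into a single chart. We now allow equality in their definition and consider
\[
\sw_d^k=\bigl\{[p]\in\sfr_d^k:\tfrac{d+1}{k}|I|\le\rk p_I\text{ for all }I\bigr\}.
\]
This space respects the hierarchy. Let $h(k,d)$ be the least number of charts in a Hausdorff atlas of $\sw_d^k$ all of whose charts respect the hierarchy.

Write $c=\gcd(k,d+1)$, $k=cm$ and $d+1=c\rho$. Then $m$ and $\rho$ are coprime, and $m>\rho$. For $[p]\in\sw_d^k$, call $I$ \emph{tight} if $\rk p_I=\rho|I|/m$. A \emph{block partition} is a partition of $\Omega$ into $c$ sets of size $m$.

\begin{lemma}\label{lem:tight}
\begin{enumerate}[label=(\roman*)]
\item For every $[p]\in\sw_d^k$ there is a block partition such that all tight sets are unions of blocks. A non-trivial set and its complement are not both tight.
\item For every block partition $A_1,\dots,A_c$ there is a shape in $\sw_d^k$ for which all unions of blocks among $A_1,\dots,A_{c-1}$ are tight.
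\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $I\mapsto\rk p_I-\rho|I|/m$ is submodular and non-negative. So its zeros, which include $\emptyset$ and $\Omega$, are closed under unions and intersections. Their sizes are multiples of $m$. Take a maximal chain $\emptyset=J_0\subset\dots\subset J_s=\Omega$ of tight sets. If $I$ is tight, so is $J_{a-1}\cup(I\cap J_a)$, whence $I$ contains or avoids $J_a\setminus J_{a-1}$. Now divide these differences into sets of size $m$. The second statement holds because $p$ is free.

(ii) Write $\R^{d+1}=V_1\oplus\dots\oplus V_c$ with summands of dimension $\rho$. For $a<c$, choose the rows in $A_a$ generically in $V_a$. If the rows in $A_c$ were generic in $V_c$, every $I$ would have rank $\sum_a\min(|I\cap A_a|,\rho)\ge\rho|I|/m$. We choose them generically in $\R^{d+1}$ instead, which does not decrease any rank. Then $\rho$ rows from each block and one further row from $A_c$ form a frame. So the shape is free, and it has the required tight sets.
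\end{proof}

We need two results from extremal set theory. By Lov\'asz's proof of Kneser's conjecture \cite{Lov}, any coloring of the $m$-subsets of a $3m$-set in which disjoint sets get different colors uses at least $m+2$ colors. By the theorem of Frankl and R\"odl \cite{FR}, there is an absolute constant $\varepsilon_0>0$ such that, for large $m$, a family of subsets of a $4m$-set no two of which meet in exactly $m$ elements has at most $(2-\varepsilon_0)^{4m}$ members.

\begin{theorem}\label{thm:weak}
Let $d\ge1$, $k\ge d+3$ and $c=\gcd(k,d+1)$.
\begin{enumerate}[label=(\roman*)]
\item If $c\le2$, then $h(k,d)=c$.
\item If $c=3$, then $\log_2(k/3+2)\le h(k,d)\le\lceil24\ln(2k)\rceil$.
\item If $c\ge4$, then $h(k,d)/k$ lies between two positive constants depending only on $c$.
\end{enumerate}
In all cases, a set of pairwise inseparable shapes in $\sw_d^k$ has at most $2^{2^c}$ elements.
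\end{theorem}

\begin{proof}
We begin with the upper bounds. A \emph{selection} $\mathcal S$ contains exactly one set from each complementary pair of non-trivial sets whose sizes are multiples of $m$. Let $\su(\mathcal S)$ consist of the shapes in $\sw_d^k$ all of whose non-trivial tight sets belong to $\mathcal S$. This subspace respects the hierarchy. For $[p],[q]\in\sw_d^k$, the inequality in \eqref{eq:sep} can fail only if $I$ is tight for $p$ and $I^c$ is tight for $q$. So $\su(\mathcal S)$ is Hausdorff.

If $c=1$, there are no non-trivial tight sets, and one chart suffices. If $c=2$, a shape has at most one by Lemma~\ref{lem:tight}(i), so any selection and the opposite selection give an atlas.

Let $c=3$. A set $R\subseteq\Omega$ defines a selection: for each $m$-set $A$, take $A$ if $\min A\in R$ and $A^c$ otherwise. By Lemma~\ref{lem:tight}(i), a given shape lies in the resulting chart as soon as $R$ has a suitable prescribed intersection with the set of minima of three blocks. There are fewer than $8k^3$ such prescriptions, and a uniformly random $R$ meets each with probability $1/8$. If $N\ge24\ln(2k)$, then $8k^3(7/8)^N<1$, so some $N$ sets $R$ give an atlas.

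For arbitrary $c$, choose $\mathcal S$ uniformly at random. By Lemma~\ref{lem:tight}(i), a given shape lies in $\su(\mathcal S)$ with probability at least $2^{-2^c}$. These events are disjoint for pairwise inseparable shapes, which proves the last assertion. The event depends only on the family of tight sets, for which there are at most $c^k2^{2^c}$ possibilities. Hence $\lceil2^{2^c}(k\ln c+2^c)\rceil$ independent selections give an atlas with positive probability.

For the lower bounds, let $\cU$ be a Hausdorff atlas of $\sw_d^k$ whose charts respect the hierarchy. For non-trivial $I$, let $\gamma(I)\subseteq\cU$ be the set of charts containing a shape for which $I$ is tight. By Lemma~\ref{lem:sep}, $\gamma(I)$ and $\gamma(I^c)$ are disjoint. We claim that, for non-trivial $I$ and $J$,
\begin{equation}\label{eq:gamma}
\gamma(I)\not\subseteq\gamma(J)\quad\text{if }J\not\subseteq I\text{ and }|I|,\ |J|,\ |I\cap J|\text{ are multiples of }m.
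\end{equation}
Indeed, there is a block partition such that $I$ and $J$ are unions of blocks and $A_c\subseteq J\setminus I$. Lemma~\ref{lem:tight}(ii) gives a shape for which both $I$ and $J^c$ are tight. A chart containing it belongs to $\gamma(I)$ and to $\gamma(J^c)$, hence not to $\gamma(J)$.

If $c=2$ and $|I|=m$, then neither of $\gamma(I)$, $\gamma(I^c)$ contains the other, so $|\cU|\ge2$. If $c=3$, then $\gamma$ takes different values on disjoint $m$-sets, so $2^{|\cU|}\ge m+2$ by Lov\'asz's theorem. If $c\ge4$, consider the $2m$-subsets of a fixed set of $4m$ labels. By \eqref{eq:gamma}, two of them with the same value of $\gamma$ do not meet in exactly $m$ elements. For large $m$, the Frankl--R\"odl theorem gives
\[
2^{|\cU|}\ge\binom{4m}{2m}(2-\varepsilon_0)^{-4m}\ge\frac1{4m+1}\Bigl(\frac2{2-\varepsilon_0}\Bigr)^{4m}.
\]
Since also $|\cU|\ge1$, there is an absolute constant $\delta>0$ such that $|\cU|\ge\delta m=\delta k/c$ for all $m$.
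\end{proof}

\begin{example}
For $d=1$ and $k=4$ we have $\sw_1^4=\sfr_1^4$ and $c=2$, in agreement with Section~\ref{sec:14}. For planar shapes with $k$ divisible by three, $h(k,2)$ grows logarithmically. For spatial shapes, $h(k,3)$ is $1$ for odd $k$, is $2$ for $k\equiv2\pmod4$, and grows linearly along the multiples of four.
\end{example}

\section{Discussion}

Although the manifold of free shapes is not metrizable, it is the union of $\binom{k-2}{d}$ open compact Riemannian manifolds, and no smaller number of open Hausdorff subspaces covers it. For fixed $d$, making the cover independent of the labeling costs asymptotically a factor $(\log_2k)^d$.

These numbers also have a statistical meaning. Suppose that a scatter matrix, up to scale, is assigned continuously and equivariantly to the configurations in an open invariant set. If $p_n$ and $g_np_n$ both converge in that set, then so do their scatter matrices, and the projective transformations $g_n$ stay in a compact set. So the corresponding space of shapes is Hausdorff. Conversely, Tyler's estimator with weights $w$ provides such an assignment over $\st(w)$, see \cite{DPS}. Hence $\binom{k-2}{d}$ is the least number of continuous equivariant scatter estimators, each defined on an open invariant set, such that at least one of them exists for every free configuration.

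Some questions remain. We have not described all smallest atlases, nor found the exact size of a smallest symmetric one. The constants in Theorem~\ref{thm:weak}(ii) and (iii) have not been optimized. The lower bounds there use that the charts respect the hierarchy, and we have not determined how many arbitrary open Hausdorff subspaces are needed to cover $\sw_d^k$ when $c\ge3$.

\begin{thebibliography}{99}
\bibitem{Cra1} H. H. Crapo, A higher invariant for matroids, J. Combin. Theory 2 (1967) 406--417.
\bibitem{Cra2} H. H. Crapo, The Tutte polynomial, Aequationes Math. 3 (1969) 211--229.
\bibitem{DM} J. D. Dixon, B. Mortimer, Permutation Groups, Springer, New York, 1996.
\bibitem{DPS} L. D\"umbgen, M. Pauly, T. Schweizer, M-functionals of multivariate scatter, Stat. Surv. 9 (2015) 32--105.
\bibitem{FR} P. Frankl, V. R\"odl, Forbidden intersections, Trans. Amer. Math. Soc. 300 (1987) 259--286.
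\bibitem{GGMS} I. M. Gelfand, R. M. Goresky, R. D. MacPherson, V. V. Serganova, Combinatorial geometries, convex polyhedra, and Schubert cells, Adv. Math. 63 (1987) 301--316.
\bibitem{HKK} T. Hotz, F. Kelma, J. T. Kent, Manifolds of projective shapes, arXiv:1602.04330.
\bibitem{Kap} M. M. Kapranov, Chow quotients of Grassmannians I, Adv. Soviet Math. 16, Part 2 (1993) 29--110.
\bibitem{Kel} F. Kelma, Projective Shapes: Topology and Means, Dissertation, Technische Universit\"at Ilmenau, 2017.
\bibitem{KM} J. T. Kent, K. V. Mardia, A geometric approach to projective shape and the cross ratio, Biometrika 99 (2012) 833--849.
\bibitem{Lov} L. Lov\'asz, Kneser's conjecture, chromatic number, and homotopy, J. Combin. Theory Ser. A 25 (1978) 319--324.
\bibitem{MP} K. V. Mardia, V. Patrangenaru, Directions and projective shapes, Ann. Statist. 33 (2005) 1666--1699.
\bibitem{MFK} D. Mumford, J. Fogarty, F. Kirwan, Geometric Invariant Theory, 3rd ed., Springer, Berlin, 1994.
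\bibitem{OC} D. O'Connell, Non-Hausdorff manifolds via adjunction spaces, arXiv:2011.12495.
\bibitem{Spe} D. E. Speyer, Tropical linear spaces, SIAM J. Discrete Math. 22 (2008) 1527--1558; section numbers refer to arXiv:math/0410455.
\bibitem{Tut} W. T. Tutte, Connectivity in matroids, Canad. J. Math. 18 (1966) 1301--1324.
\bibitem{Tyl} D. E. Tyler, A distribution-free M-estimator of multivariate scatter, Ann. Statist. 15 (1987) 234--251.
\end{thebibliography}

\end{document}
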